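# The optimal number of rounds for fooling a discriminator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator proposes distributions, and a discriminator rejects a proposal by exhibiting a test on which it differs from the target by more than $\epsilon$. Bousquet, Livni and Moran (2020) showed that the number of rounds needed lies between $\ell/2$ and $O(\ell\epsilon^{-2}\log(\ell/\epsilon))$, where $\ell$ is the dual Littlestone dimension of the tests. They left the dependence on $\epsilon$ open. We prove that the worst-case number of rounds is
$$\Theta\big(\ell\,\epsilon^{-2\ell/(\ell+1)}\big)$$
for all $\ell\ge1$ and $0<\epsilon<1/2$, with absolute constants and on arbitrary domains. The main tool is an entropy bound for convex hulls of Littlestone classes that holds along adaptively chosen sequences and does not depend on their length. We also obtain bounds for real-valued discriminators, private query release and online regression.

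**Keywords:** convex hull, discriminator, generator, Littlestone dimension, round complexity, sequential fat-shattering dimension.

## 1 Introduction

Generative adversarial networks (Goodfellow et al. 2014; Arora et al. 2017) and iterative mechanisms for private synthetic data (Hardt and Rothblum 2010; Gupta, Roth and Ullman 2012) share one design. The generator learns about the target only through a discriminator that points out its errors. The number of such exchanges is a basic cost of the method, and in private data analysis it governs the privacy loss.

We study the model of Bousquet, Livni and Moran (2020). Let $\mathcal F$ be a class of tests $f:\mathcal X\to[0,1]$, closed under $f\mapsto1-f$. Write $\nu(f)=\int f\,d\nu$ and
$$d_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}\,[\nu(f)-\mu(f)].$$
The discriminator holds a target distribution $\nu$. In each round the generator submits a distribution $\mu$. If $d_{\mathcal F}(\mu,\nu)\le\epsilon$, the generator wins. Otherwise the discriminator *rejects* $\mu$ by returning any $f\in\mathcal F$ with
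$$\nu(f)>\mu(f)+\epsilon .$$
The value $\nu(f)$ is not revealed. The *round complexity* $T(\mathcal F,\epsilon)$ is the least number of rounds within which some deterministic generator wins against every target and every discriminator.

For a binary class $\mathcal H$ of dual Littlestone dimension $\ell$ and for $\epsilon<1/2$, Bousquet et al. (2020, Theorem 2) proved
$$\frac{\ell}{2}\le T(\mathcal H,\epsilon)\le O\Big(\frac{\ell}{\epsilon^2}\log\frac{\ell}{\epsilon}\Big),\tag{1}$$
and posed the problem of closing the gap in $\epsilon$. Their upper bound charges each rejection to the regret of an online learner. The optimal regret over $n$ rounds has order $\sqrt{\ell n}$ (Alon, Ben-Eliezer, Dagan, Moran, Naor and Yogev 2021), so this method cannot go below $\ell/\epsilon^2$. Lower bounds of order $\epsilon^{-2}$ are known in related oracle models (Klein and Young 2015), but their instances have dimension growing with $1/\epsilon$.

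Smaller exponents are familiar from problems without interaction. For VC dimension $d$, the exponent $2d/(d+1)$ appears in the entropy of convex hulls (Ball and Pajor 1990; van der Vaart and Wellner 1996) and in the size of $\epsilon$-approximations (Matoušek, Welzl and Wernisch 1993). It also bounds the $\gamma$-VC dimension in boosting (Alon, Gonen, Hazan and Moran 2021; see also da Cunha, Larsen and Zou 2026). These results do not determine $T$. On an infinite domain the targets usually have no finite cover in $d_{\mathcal H}$, and the tests are chosen adaptively. Moreover, the generator must submit a true distribution, so it cannot answer each test by a separate vote over a cover.

This paper determines the worst-case round complexity up to absolute constants, in three steps. First, we bound the number of rounds by an integral involving the sequential fat-shattering dimension of the set of all distributions. Second, we bound this dimension with no logarithmic loss and with linear dependence on $\ell$. Third, we show that hyperplanes over finite fields attain the bound, including the factor $\ell$. As in Bousquet et al. (2020), we count rounds and place no limit on computation.

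The link between oracle complexity and fat-shattering was raised for convex optimization by Sridharan (2012). We also recall, but could not consult, a 2026 preprint of Martínez-Rubio, Guzmán and coauthors that bounds first-order oracle complexity through the sequential dimension. We claim no priority for the principle behind our first step, and we prove in full the form that we need.

Section 2 states the results and Section 3 proves them. Section 4 applies them to three related problems, and Section 5 lists remaining questions.

## 2 Main results

Let $\mathcal P$ be the set of probability measures on a measurable space $\mathcal X$, and let $\mathcal P_0$ be the set of finite mixtures of point masses. All classes of tests are nonempty, consist of measurable functions and are closed under $f\mapsto1-f$. The letter $\mathcal H$ denotes a class of $\{0,1\}$-valued tests, and
$$\overline{\mathcal H}=\Big\{\frac1M\sum_{i=1}^Mh_i:\ M\ge1,\ h_i\in\mathcal H\Big\}.$$
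The classes $\mathcal H$ and $\overline{\mathcal H}$ define the same distance. The second gives the discriminator more possible replies.

A *partial class* $\mathcal C$ is a set of maps $c:\mathcal Z\to\{0,1,*\}$. A tree of depth $n$ specifies a point $z_t=z_t(\sigma_1,\dots,\sigma_{t-1})\in\mathcal Z$ for each $t\le n$ and $\sigma\in\{\pm1\}^n$. It is *shattered* if for every $\sigma$ some $c\in\mathcal C$ has $c(z_t)=(1+\sigma_t)/2$ for all $t$. The Littlestone dimension $\operatorname{Ldim}(\mathcal C)$ is the supremum of the depths of shattered trees, with $\operatorname{Ldim}(\emptyset)=-1$. We use two instances.

- The *dual Littlestone dimension* $\ell^*(\mathcal H)$ is the dimension of the class of maps $h\mapsto h(x)$, $x\in\mathcal X$. Closing a class under complements does not change it.
- For $u>0$, $L_{\mathcal F}(u)$ is the dimension of the class $\{c_\nu:\nu\in\mathcal P\}$ on $\mathcal F\times\mathbb R$, where
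$$c_\nu(f,b)=\begin{cases}1,&\nu(f)\ge b,\\0,&\nu(f)\le b-u,\\ *,&\text{otherwise.}\end{cases}\tag{2}$$
This is the sequential fat-shattering dimension of $\mathcal P$ (Rakhlin, Sridharan and Tewari 2015).

Throughout,
$$\kappa=\frac{2\ell}{\ell+1},\qquad B(n,L)=\sum_{i\le L}\binom ni .$$

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that the following hold for every integer $\ell\ge1$ and every $0<\epsilon<1/2$.*

*(i) If $\ell^*(\mathcal H)\le\ell$, then $T(\mathcal H,\epsilon)\le C\ell\epsilon^{-\kappa}$. For $\ell\ge2$, also $T(\overline{\mathcal H},\epsilon)\le C\ell\epsilon^{-\kappa}$. The generator submits only members of $\mathcal P_0$.*

*(ii) There is a class $\mathcal H_\ell$ on a countable domain, not depending on $\epsilon$, with $\ell^*(\mathcal H_\ell)=\ell$ and $T(\mathcal H_\ell,\epsilon)\ge c\ell\epsilon^{-\kappa}$. The same lower bound holds for the worst-case expected number of rounds of a randomized generator.*

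For $\ell=1,2,3$ the rates are $\epsilon^{-1}$, $\epsilon^{-4/3}$ and $\epsilon^{-3/2}$. Every fixed class of finite dimension is fooled in polynomially fewer than $\epsilon^{-2}$ rounds. The order $\ell/\epsilon^2$ is the correct worst case precisely when $\ell\gtrsim\log(1/\epsilon)$.

The proof passes through a bound for individual classes.

**Theorem 2.2.** *Let $\ell^*(\mathcal H)<\infty$, $\mathcal F\subseteq\overline{\mathcal H}$ and $0<\epsilon<1/2$.*

*(i) For $u>2\epsilon$ we have $T(\mathcal F,\epsilon)>L_{\mathcal F}(u)$. Every randomized generator needs at least $L_{\mathcal F}(u)/2$ rounds in expectation against some target and discriminator.*

*(ii) Let $n\ge1$. If no deterministic generator with proposals in $\mathcal P_0$ always wins within $n$ rounds, then*
$$n\le\frac4\epsilon\int_{\epsilon/2}^1\log_2B\big(2n,L_{\mathcal F}(u)\big)\,du.\tag{3}$$

The dimensions $L_{\mathcal F}(u)$ are finite by Theorem 3.1 below, whose proof does not use Theorem 2.2.

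## 3 Proof

We begin with three standard tools. The first is
$$\ln B(n,L)\le8\,n^{1/8}L^{7/8}.\tag{4}$$
For $1\le L\le n$ it follows from $B(n,L)\le(en/L)^L$ and $1+\ln y\le8y^{1/8}$. The cases $L=0$ and $L>n$ are immediate.

For the second, let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Let $\mathcal S$ be a finite family of sequences $(s_t)$ in which $s_t\in[-1,1]$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. Since $\mathbb E\exp(\lambda\sum_t\sigma_ts_t)\le e^{n\lambda^2/2}$, Jensen's inequality gives
$$\mathbb E\max_{s\in\mathcal S}\sum_{t=1}^n\sigma_ts_t\le\sqrt{2n\ln|\mathcal S|}.\tag{5}$$

The third is the expert construction of Ben-David, Pál and Shalev-Shwartz (2009), built on the algorithm of Littlestone (1988). For partial classes see Alon, Hanneke, Holzman and Moran (2021). A *forecaster* $\xi$ on $\mathcal Z$ reads $z_1,\dots,z_n$ and outputs real numbers $\xi_1,\dots,\xi_n$, where $\xi_t$ depends only on $z_1,\dots,z_t$.

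**Lemma 3.1.** *Let $\mathcal C$ be a nonempty partial class with $\operatorname{Ldim}(\mathcal C)\le L<\infty$. There is a family of at most $B(n,L)$ binary forecasters such that, for every sequence $z_1,\dots,z_n$ and every $c\in\mathcal C$, some member satisfies $\xi_t=c(z_t)$ whenever $c(z_t)\ne*$.*

**Proof.** For $V\subseteq\mathcal C$ put $V_{z,y}=\{c\in V:c(z)=y\}$. If $V\ne\emptyset$, at most one $y\in\{0,1\}$ has $\operatorname{Ldim}(V_{z,y})=\operatorname{Ldim}(V)$. Let $S_V(z)$ be this value, and let $S_V(z)=0$ if there is none or if $V$ is empty. To *correct $V$ at $z$* means to replace $V$ by $V_{z,1-S_V(z)}$. This lowers the dimension of any nonempty $V$.

For $I\subseteq\{1,\dots,n\}$ with $|I|\le L$, define a forecaster that starts with $V=\mathcal C$. At $t\notin I$ it outputs $S_V(z_t)$. At $t\in I$ it outputs $1-S_V(z_t)$ and corrects $V$ at $z_t$.

Given $c$, put $t$ in $I$ exactly when $c(z_t)=1-S_V(z_t)$. Then $c$ stays in $V$, so there are at most $L$ corrections, and the resulting forecaster is as required. ∎

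### 3.1 From the game to the dimension

The next lemma says that any rule for replying can be balanced by a random proposal. In finite dimension this is the outgoing minimax theorem of Foster and Hart (2021). We pass to infinite domains by a threshold argument like that of Hanneke, Livni and Moran (2021).

**Lemma 3.2.** *Let $\ell^*(\mathcal H)\le\ell<\infty$ and $\eta>0$. For every map $\mu\mapsto f_\mu$ from $\mathcal P_0$ to $\overline{\mathcal H}$, there is a finitely supported law $\pi$ on $\mathcal P_0$ such that*
$$\psi_\pi(x):=\mathbb E_{\mu\sim\pi}\,[f_\mu(x)-\mu(f_\mu)]\le\eta\qquad\text{for all }x\in\mathcal X.$$

**Proof.** For a nonempty finite $F\subseteq\mathcal X$, run exponential weights on $F$ for $N$ steps. Give it the gain vector $f_{\mu_s}$ when it plays $\mu_s$. Its regret is at most $\sqrt{(N/2)\ln|F|}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). For large $N$, the uniform law $\pi$ on $\mu_1,\dots,\mu_N$ therefore has $\psi_\pi\le\eta/2$ on $F$.

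Suppose that the lemma fails. Starting from a point mass $\nu_0$, we construct laws $\pi_1,\pi_2,\dots$ and measures $\nu_1,\nu_2,\ldots\in\mathcal P_0$ such that, with $\psi_i=\psi_{\pi_i}$,
$$\nu_j(\psi_i)\le\eta/2\quad(j<i),\qquad \nu_j(\psi_i)\ge\eta\quad(j\ge i).\tag{6}$$
Obtain $\pi_i$ from the first paragraph, with $F$ the union of the supports of $\nu_0,\dots,\nu_{i-1}$. By assumption, every convex combination of $\psi_1,\dots,\psi_i$ exceeds $\eta$ somewhere. The vector $(\psi_1(x),\dots,\psi_i(x))$ takes finitely many values, so the finite minimax theorem supplies $\nu_i$.

Choose $J$ uniformly from $\{0,\dots,2^n-1\}$ and locate it by binary search. Step $t$ asks whether $J\ge i_t$, and we set $\sigma_t=1$ for yes and $\sigma_t=-1$ for no. These signs are independent and uniform, and $i_t$ depends only on the earlier ones.

Independently of $J$, draw $\mu_i\sim\pi_i$ for each $i$, and draw $h_i$ uniformly from the tests averaged in $f_{\mu_i}$. Then $\mathbb E\,\nu(h_i)-\nu(\psi_i)$ depends on $i$ but not on $\nu$. Every function of $i_t$ is uncorrelated with $\sigma_t$, so (6) gives
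$$\mathbb E\sum_{t=1}^n\sigma_t\,\nu_J(h_{i_t})=\mathbb E\sum_{t=1}^n\sigma_t\Big(\nu_J(\psi_{i_t})-\frac{3\eta}4\Big)\ge\frac{n\eta}4 .$$
The sum on the left is at most $\max_x\sum_t\sigma_th_{i_t}(x)$. Conditionally on all the $h_i$, Lemma 3.1 and (5) bound the expectation of this maximum by $\sqrt{2n\ln B(n,\ell)}$. This is $o(n)$, a contradiction. ∎

**Proof of Theorem 2.2.** (i) Take a tree of depth $L_{\mathcal F}(u)$ shattered by the class (2). Let the target be a measure $\nu_\sigma$ realizing the path $\sigma$.

The discriminator inspects the nodes $(f_t,b_t)$ of this path in order, each once, against the current proposal $\mu$. If $\sigma_t=1$ and $\mu(f_t)\le b_t-u/2$, it returns $f_t$. If $\sigma_t=-1$ and $\mu(f_t)>b_t-u/2$, it returns $1-f_t$. Both replies are legal because $u/2>\epsilon$. In the other cases it inspects the next node against the same proposal. After the last node it plays in any legal way.

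The proposal examined at node $t$ is determined by $\sigma_1,\dots,\sigma_{t-1}$ and the generator's coins. Exactly one value of $\sigma_t$ produces a rejection. For a deterministic generator, some path therefore produces a rejection at every node. For a randomized generator, a uniform path produces one at half of the nodes in expectation.

(ii) For $V\subseteq\mathcal P$ and $z=(f,b)$, write $V[z]=\{\nu\in V:\nu(f)>b\}$. Call $V$ *$0$-hard* if it is nonempty. Call it *$(r+1)$-hard* if for every $\mu\in\mathcal P_0$ there is $f_\mu\in\mathcal F$ such that $V[(f_\mu,\mu(f_\mu)+\epsilon)]$ is $r$-hard. All hard sets are nonempty.

If $\mathcal P$ is not $n$-hard, the generator can ensure that the set of targets consistent with $t$ rejections is not $(n-t)$-hard. An $n$-th rejection would leave no target, so the generator wins within $n$ rounds. Hence $\mathcal P$ is $n$-hard under our assumption.

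We now construct a random play, together with a tangent sequence as in Rakhlin et al. (2015). Put $V_0=\mathcal P$. Given an $(n-t+1)$-hard set $V_{t-1}$, apply Lemma 3.2 to its replies with $\eta=\epsilon/4$. This yields a finitely supported law $\pi_t$ on pairs $z=(f,b)$ such that every $V_{t-1}[z]$ is $(n-t)$-hard and
$$\mathbb E_{(f,b)\sim\pi_t}[\,b-\nu(f)\,]\ge3\epsilon/4\qquad\text{for every }\nu\in\mathcal P.\tag{7}$$
Each such pair has $b<1$, because $V_{t-1}[z]\neq\emptyset$. Draw $z_t^+,z_t^-$ independently from $\pi_t$, and then draw an independent uniform sign $\sigma_t$. Set
$$z_t=z_t^{\sigma_t},\qquad (f'_t,b'_t)=z_t^{-\sigma_t},\qquad V_t=V_{t-1}[z_t].$$
We choose $\pi_t$ as a function of $z_1,\dots,z_{t-1}$ only. At the end we choose $\nu\in V_n$ as a function of $z_1,\dots,z_n$ only. The underlying probability space is finite.

Given $z_1,\dots,z_n$, the measure $\nu$ is fixed and $(f'_t,b'_t)$ has law $\pi_t$. Thus (7) gives $\mathbb E[b'_t-\nu(f'_t)]\ge3\epsilon/4$. Let $M_u$ be the number of $t$ with $b'_t-\nu(f'_t)\ge u$. Every $y\le1$ satisfies $y\le\epsilon/2+\int_{\epsilon/2}^1\mathbf 1\{y\ge u\}\,du$, so
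$$\frac{n\epsilon}4\le\int_{\epsilon/2}^1\mathbb EM_u\,du.\tag{8}$$

Fix $u$. Apply Lemma 3.1 to the class (2) with horizon $2n$, and feed the forecasters the sequence $z_1^+,z_1^-,\dots,z_n^+,z_n^-$. The outputs $\xi_t^+,\xi_t^-$ of a fixed forecaster are determined before $\sigma_t$ is drawn. Put
$$\Lambda(\xi)=\prod_{t=1}^n\xi_t^{\sigma_t}\big(2-\xi_t^{-\sigma_t}\big),$$
where the superscripts select one of the two outputs. Averaged over $\sigma_t$, the $t$-th factor is $0$ if both outputs are $0$, and is $1$ otherwise. Hence $\mathbb E\Lambda(\xi)\le1$.

The forecaster that matches $c_\nu$ outputs $1$ at every $z_t$, since $\nu\in V_n$. It outputs $0$ at each of the pairs counted by $M_u$. For this forecaster $\Lambda(\xi)\ge2^{M_u}$, and therefore
$$2^{\mathbb EM_u}\le\mathbb E\,2^{M_u}\le\sum_\xi\mathbb E\Lambda(\xi)\le B\big(2n,L_{\mathcal F}(u)\big).$$
Substituting into (8) proves (3). ∎

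### 3.2 Forecasters for the convex hull

In this subsection $\ell\ge1$ and $\ell^*(\mathcal H)\le\ell$. A *random family* of forecasters is drawn from a finite probability space that does not depend on the input sequence. The idea of correcting Littlestone's algorithm only at random times comes from the fractional covers of Alon, Ben-Eliezer et al. (2021).

**Lemma 3.3.** *For $n,j\ge1$ there is a random family $\mathcal E_j$ of at most $N_j=2^{(j+2)\ell}$ binary forecasters on $\mathcal H$ with the following property. For every sequence $h_1,\dots,h_n$, one can assign to each $x$ a member $\xi^{j,x}\in\mathcal E_j$, depending on $x$ only through $(h_t(x))_{t\le n}$, so that*
$$\mathbb E\,\#\{t:\xi^{j,x}_t\ne h_t(x)\}\le n2^{-j}.$$

**Proof.** Split $\{1,\dots,n\}$ into $m=\ell2^j$ consecutive blocks of sizes $n_i\le\lceil n/m\rceil$, discarding empty ones. Independently choose a uniform time $\tau_i$ in each block.

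For each set $I$ of at most $\ell$ blocks, define a forecaster in the notation of Lemma 3.1. It starts with $V$ equal to the whole dual class and keeps $V$ fixed during each block. It outputs $S_V(h_t)$, except that at times $\tau_i$ with $i\in I$ it outputs the opposite bit. At the end of a block $i\in I$, it corrects $V$ at $h_{\tau_i}$. There are at most $B(m,\ell)\le(e2^j)^\ell\le N_j$ such forecasters.

Given $x$, put $i$ in $I$ exactly when $S_V(h_{\tau_i})\ne h_{\tau_i}(x)$. Then $x$ stays in $V$, so $|I|\le\ell$.

Let $K_i$ count the times $t$ in block $i$ with $S_V(h_t)\ne h_t(x)$. It is determined by $\tau_1,\dots,\tau_{i-1}$, and given these times the event $i\in I$ has probability $K_i/n_i$. The forecaster makes $K_i-\mathbf 1\{i\in I\}$ errors in the block. Its expected total number of errors is
$$\sum_i(n_i-1)\Pr(i\in I)\le\frac nm\,\mathbb E|I|\le n2^{-j}.\qquad∎$$

We next combine these families by Maurey's sampling argument (Pisier 1981), arranged as a multilevel Monte Carlo estimator (Giles 2008).

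**Lemma 3.4.** *For integers $n,k\ge1$ there is a random family $\mathcal E$ of forecasters on $\mathcal H$, always satisfying $\ln|\mathcal E|\le220\,\ell k$, such that for all $h_1,\dots,h_n\in\mathcal H$, $y_1,\dots,y_n\in[0,1]$ and $\nu\in\mathcal P$,*
$$\mathbb E\min_{\xi\in\mathcal E}\frac1n\sum_{t=1}^n(\xi_t-y_t)^2\le\frac1n\sum_{t=1}^n(\nu(h_t)-y_t)^2+110\,k^{-1-1/\ell}.\tag{9}$$

**Proof.** Put $j_0=\lfloor(\log_2k)/\ell\rfloor-2$ and $J=j_0+\lceil\log_2k\rceil+3$. Then $J\ge1$ and
$$2^{-j_0}\le8k^{-1/\ell},\qquad2^{-J}\le k^{-1-1/\ell},\qquad N_j\le k\,2^{(j-j_0)\ell}.\tag{10}$$
For $1\le j\le J$, write $i=j-j_0$ and set
$$k_j=\begin{cases}k\,4^{|i|},&i\le0,\\ \lceil k\,2^{-i/2}\rceil,&i\ge1.\end{cases}$$
In the second case $2^i\le16k$. Hence $k2^{-i/2}\ge1/4$ and $k_j\le4k2^{-i/2}$.

Draw $\mathcal E_1,\dots,\mathcal E_J$ from Lemma 3.3. Let $\mathcal E_0$ contain only the zero forecaster and put $\xi^{0,x}=0$. The error bound of that lemma then holds for $j=0$ as well. Let $\mathcal E$ consist of all sums $\sum_{j=1}^J(\alpha_j-\beta_j)$, where $\alpha_j$ is an average of $k_j$ members of $\mathcal E_j$ and $\beta_j$ is an average of $k_j$ members of $\mathcal E_{j-1}$. Repetitions are allowed.

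*Size.* Each of $\alpha_j$ and $\beta_j$ has at most $\binom{N_j+k_j}{k_j}$ possible values. We use
$$\ln\binom{a+b}a\le a\ln\big(e(1+b/a)\big),$$
whose right side increases in $a$. For $i\ge1$, take $a=k_j$. By (10), the logarithm of the count is at most
$$4k2^{-i/2}\ln\big(e(1+2^{i(\ell+1/2)})\big)\le12\,\ell k\,i\,2^{-i/2}.$$
These terms sum to at most $99\ell k$. For $i\le0$, take $a=N_j\le k2^{-|i|}$. The logarithm is at most
$$k2^{-|i|}\ln\big(e(1+8^{|i|})\big)\le k2^{-|i|}(2+3|i|).$$
These terms sum to at most $10k$. Thus $\ln|\mathcal E|\le2(99\ell k+10k)\le220\ell k$.

*Error.* Draw independent points $x_{j,s}\sim\nu$ and consider
$$\xi=\sum_{j=1}^J\frac1{k_j}\sum_{s=1}^{k_j}\big(\xi^{j,x_{j,s}}-\xi^{j-1,x_{j,s}}\big)\in\mathcal E.$$
Condition on the random times that define the families. The mean of $\xi_t$ telescopes to $\bar\xi_t=\int\xi_t^{J,x}\,\nu(dx)\in[0,1]$. By independence, its variance is at most
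$$v_t=\sum_{j=1}^J\frac1{k_j}\,\nu\{x:\xi_t^{j,x}\ne\xi_t^{j-1,x}\}.$$
The conditional mean of $(\xi_t-y_t)^2$ is therefore at most
$$v_t+(\nu(h_t)-y_t)^2+2|\bar\xi_t-\nu(h_t)|.$$
If two binary forecasts differ, one of them is wrong. So Lemma 3.3 and (10) give
$$\frac1n\sum_t\mathbb Ev_t\le\sum_{j=1}^J\frac{3\cdot2^{-j}}{k_j}\le\frac{3\cdot2^{-j_0}}k\Big(\sum_{i\le0}2^{-|i|}+\sum_{i\ge1}2^{-i/2}\Big)\le106\,k^{-1-1/\ell}.$$
They also give $\frac1n\sum_t\mathbb E|\bar\xi_t-\nu(h_t)|\le2^{-J}\le k^{-1-1/\ell}$. The minimum over $\mathcal E$ is at most the conditional mean loss of $\xi$, which proves (9). ∎

**Theorem 3.1.** *There is an absolute constant $C_1$ such that $L_{\overline{\mathcal H}}(u)\le C_1\ell u^{-\kappa}$ for $0<u\le1$.*

**Proof.** Take a shattered tree of depth $n\ge1$, with nodes $(f_t,b_t)$ and realizing measures $\nu_\sigma$. The tree has finitely many nodes, so we can write every test in it as an average of the same number $M$ of members of $\mathcal H$. Listing these members node by node turns each path into a sequence of $nM$ binary tests.

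Use Lemma 3.4 with horizon $nM$ and $k=\lceil(1760/u^2)^{\ell/(\ell+1)}\rceil$, so that $110k^{-1-1/\ell}\le u^2/16$. Let $\tilde\xi_t$ be the average of the $M$ forecasts belonging to node $t$. It depends only on $\sigma_1,\dots,\sigma_{t-1}$.

For each path apply (9) with $\nu=\nu_\sigma$ and $y_s=\nu_\sigma(h_s)$, and then average over uniform $\sigma$. By convexity of the square, some realization of $\mathcal E$ satisfies
$$\mathbb E_\sigma\min_{\xi\in\mathcal E}\frac1n\sum_{t=1}^n\big(\tilde\xi_t-\nu_\sigma(f_t)\big)^2\le\frac{u^2}{16}.$$
Let $s_t(\xi)=1$ if $\tilde\xi_t\ge b_t-u/2$, and $s_t(\xi)=-1$ otherwise. If $s_t(\xi)\ne\sigma_t$, the $t$-th square is at least $u^2/4$. The minimizing forecaster thus has at most $n/4$ wrong signs in expectation. By (5),
$$\frac n2\le\mathbb E_\sigma\max_{\xi\in\mathcal E}\sum_t\sigma_ts_t(\xi)\le\sqrt{2n\ln|\mathcal E|}.$$
Hence $n\le8\ln|\mathcal E|\le1760\,\ell k$. Finally, $k\le1761u^{-\kappa}$. ∎

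### 3.3 Hyperplanes over finite fields

Let $\mathbb K$ be the algebraic closure of $\mathbb F_2$. It is countable and contains $\mathbb F_r$ for every power of two $r\ge2$. On $\mathcal X=\mathbb K^\ell$, let $\mathcal H_\ell$ consist of the tests
$$x\mapsto\mathbf 1\{\langle a,x\rangle=a_0\},\qquad a\in\mathbb K^\ell,\ a_0\in\mathbb K,$$
and their complements.

We have $\ell^*(\mathcal H_\ell)=\ell$. Coordinate hyperplanes give the lower bound. For the upper bound, take a shattered tree and remove complements by exchanging subtrees. Along the all-ones path, the consistent points form a nonempty affine subspace. It shrinks strictly at each step, because the other branch is also realized. So the depth is at most $\ell$.

**Theorem 3.2.** *There is an absolute constant $c_1>0$ such that $L_{\mathcal H_\ell}(u)\ge c_1\ell u^{-\kappa}$ for $0<u\le1$.*

**Proof.** Write $L=L_{\mathcal H_\ell}(u)$. For $\ell=1$ the class contains all singletons. Give each of $\lfloor1/u\rfloor$ points mass $0$ or $u$, and put the remaining mass on one further point. This shows that $L\ge\lfloor1/u\rfloor\ge1/(2u)$.

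Let $\ell\ge2$ and $m=\lfloor(96u)^{-\kappa}\rfloor$. If $m<2^{14}$, then $u^{-\kappa}$ is bounded by an absolute constant, and the bound $L\ge\ell$ given by point masses suffices. Assume that $m\ge2^{14}$.

Let $r$ be the least power of two with $r\ge e(128m)^{1/\ell}$. Put
$$n=\ell m,\qquad N=r^\ell,\qquad v=\frac1r\Big(1-\frac1r\Big),\qquad\theta=(mv)^{-1/2}.$$
Then $N\ge128e^\ell m$ and $r\le62m^{1/\ell}\le m/2$. Since $v\ge1/(2r)$, we obtain
$$\theta\le1,\qquad\theta v=\sqrt{v/m}\ge m^{-1/\kappa}/12\ge8u.\tag{11}$$

Choose $h_1,\dots,h_n$ independently, with $(a,a_0)$ uniform in $\mathbb F_r^{\ell+1}$. Put $g_t=h_t-1/r$. For $x\in\mathbb F_r^\ell$, the variables $g_1(x),\dots,g_n(x)$ are independent, with mean $0$ and variance $v$. The vectors $(g_t(x))_{t\le n}$ are also pairwise independent as $x$ ranges over $\mathbb F_r^\ell$.

Fix $\sigma\in\{\pm1\}^n$. With sums running over $\mathbb F_r^\ell$, define
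$$W(x)=\prod_{t=1}^n\big(1+\theta\sigma_tg_t(x)\big)>0,\qquad Z=\frac1N\sum_xW(x),\qquad A_t=\frac1N\sum_xW(x)\sigma_tg_t(x).$$
Let $\nu_\sigma$ be the probability measure proportional to the Riesz product $W$. Then $\sigma_t(\nu_\sigma(h_t)-1/r)=A_t/Z$.

Independence gives $\mathbb EZ=1$ and $\mathbb EA_t=\theta v$. Pairwise independence and $\theta^2v=1/m$ give
$$\operatorname{Var}A_t\le\frac1N\,\mathbb E\big[W(x)^2g_t(x)^2\big]\le\frac{4v}N(1+\theta^2v)^{n-1}\le\frac{4ve^\ell}N .$$
By Chebyshev's inequality, $\Pr(A_t<\theta v/2)\le16me^\ell/N\le1/8$. By Markov's inequality, $\Pr(Z>8)\le1/8$. So for each $\sigma$ and $t$, with probability at least $3/4$,
$$\sigma_t\Big(\nu_\sigma(h_t)-\frac1r\Big)\ge\frac{\theta v}{16}\ge\frac u2.\tag{12}$$

Fix tests for which (12) holds for at least three quarters of the pairs $(\sigma,t)$. Apply Lemma 3.1 to the class (2) along the fixed sequence $z_t=(h_t,\,1/r+u/2)$. The forecaster matching $\nu_\sigma$ has $2\xi_t-1=\sigma_t$ whenever (12) holds. Thus (5) gives $n/2\le\sqrt{2n\ln B(n,L)}$. By (4), $n/8\le8n^{1/8}L^{7/8}$, and so
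$$L\ge\frac n{128}\ge\frac{\ell\,(96u)^{-\kappa}}{256}.\qquad∎$$

### 3.4 Dimension one and the round complexity

For $\ell=1$ the integral in (3) loses logarithmic factors, so we give a direct strategy.

**Lemma 3.5.** *If $\ell^*(\mathcal H)\le1$, some generator with proposals in $\mathcal P_0$ is rejected at most $7/\epsilon$ times.*

**Proof.** Identify points that agree on all tests. One side of each nonconstant test has dual dimension zero, so it is a single point. Every rejection therefore states either $\nu(x)>\mu(x)+\epsilon$ ("up") or $\nu(x)<\mu(x)-\epsilon$ ("down") for some point $x$.

The generator keeps bounds $a_x\le\nu(x)\le b_x$, initially $0$ and $1$. It sets $a_x=\mu(x)+\epsilon$ after an up reply and $b_x=\mu(x)-\epsilon$ after a down reply. Put $R=1-\sum_xa_x$. Our proposals will satisfy $\mu(x)\ge a_x$, so there are at most $1/\epsilon$ up replies.

If there are at least $1/\epsilon$ points, submit $a$ plus the mass $R$ spread evenly over $\lceil1/\epsilon\rceil$ points. Then $\mu(x)\le a_x+\epsilon$, and no down reply is possible.

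Otherwise there are $N<1/\epsilon$ points. Put $w_x=b_x-a_x$ and $W=\sum_xw_x\ge R$. Submit $\mu(x)=a_x+Rw_x/W$, or $\mu=a$ if $W=0$. Each reply lowers $W$ by at least $\epsilon$, so at most $2/\epsilon$ replies occur once $W\le2$.

It remains to count down replies while $W>2$. Such a reply replaces $w_x$ by $Rw_x/W-\epsilon>0$. It therefore requires $w_x>2\epsilon$ and leaves a width of at most $w_x/W\le w_x/2$.

Number the points in reverse order of their first down reply, listing first those that never receive one. When point $j$ receives its first, at least $j$ points still have $b_x=1$, so $W\ge j-1$. If $W>2$, its width becomes at most $1/\max(2,j-1)\le2/j$. Thus point $j$ receives at most $2+\log_2(1/(j\epsilon))$ down replies while $W>2$. The total is at most
$$2N+\int_0^{1/\epsilon}\log_2\frac1{y\epsilon}\,dy\le\frac4\epsilon.\qquad∎$$

**The proof of Theorem 2.1.** For $\ell=1$, part (i) follows from Lemma 3.5. Let $\ell\ge2$, and let $\mathcal F$ be $\mathcal H$ or $\overline{\mathcal H}$. Then $\kappa\ge4/3$, so $7\kappa/8-1\ge1/6$. If $n$ rounds do not suffice, then (3), (4) and Theorem 3.1 give
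$$n\le\frac{32}{\epsilon\ln2}\,(2n)^{1/8}(C_1\ell)^{7/8}\int_{\epsilon/2}^\infty u^{-7\kappa/8}\,du\le152\,n^{1/8}\big(4C_1\ell\epsilon^{-\kappa}\big)^{7/8}.$$
Hence $n\le152^{8/7}\cdot4C_1\ell\epsilon^{-\kappa}$, which proves (i).

For (ii), apply Theorem 2.2(i) and Theorem 3.2 with $u=\min(3\epsilon,1)$. This value exceeds $2\epsilon$ and satisfies $u^{-\kappa}\ge\epsilon^{-\kappa}/9$. ∎

## 4 Extensions and comparison with existing bounds

### 4.1 Rounds for real-valued discriminators

In a generative adversarial network, the output of the discriminator is passed through a measuring function $\phi$ (Arora et al. 2017). The bound for $\overline{\mathcal H}$ covers this case, even if $\phi$ changes from round to round.

**Corollary 4.1.** *Let $\mathcal G$ be a class of measurable real functions. Let $\mathcal H$ consist of the constants $0,1$ and the tests $\mathbf 1\{g\in I\}$, where $g\in\mathcal G$ and $I$ is a half-line. Suppose that $\ell^*(\mathcal H)\le\ell$ with $\ell\ge2$. Let $\mathcal F$ consist of all $\phi\circ g$ with $g\in\mathcal G$ and $\phi:\mathbb R\to[0,1]$ monotone. Then $T(\mathcal F,\epsilon)\le4C\ell\epsilon^{-\kappa}$ for $0<\epsilon<1/2$.*

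**Proof.** Put $M=\lceil2/\epsilon\rceil$. For $f\in\mathcal F$, the function $f'=\frac1M\sum_{i=1}^M\mathbf 1\{f\ge i/M\}$ belongs to $\overline{\mathcal H}$ and satisfies $0\le f-f'\le\epsilon/2$. A rejection by $f$ at accuracy $\epsilon$ is therefore a rejection by $f'$ at accuracy $\epsilon/2$. Apply Theorem 2.1(i). ∎

**Remark 4.1.** The bound (1) concerns replies by a single binary test. Here the generator is not told which level set is violated. Finiteness of $\ell^*(\mathcal H)$ is necessary, since $\mathcal F$ contains $\mathcal H$ and defines the same distance.

### 4.2 Sample size for private query release

We use the sparse vector mechanism (Dwork and Roth 2014, Section 3.6) in the following form. Let $0<\epsilon_0\le1$ and $0<\beta,\delta<1/2$. The mechanism compares up to $K$ adaptively chosen statistics of sensitivity $1/N$ with a threshold, and it stops after $T\le K$ answers "above". It is $(\epsilon_0,\delta)$-differentially private. With probability at least $1-\beta$, all its answers are correct up to an additive error
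$$O\Big(\frac{\sqrt{T\log(1/\delta)}\,\log(K/\beta)}{\epsilon_0N}\Big).$$

**Corollary 4.2.** *Let $\ell^*(\mathcal H)\le\ell$ with $\ell\ge1$, and let $0<\alpha<1$. There is an $(\epsilon_0,\delta)$-differentially private mechanism that answers $Q$ adaptively chosen queries from $\mathcal H$ within $\alpha$ of their empirical means, with probability at least $1-\beta$, on every database of size*
$$N\ge C_2\,\frac{\sqrt{\ell\log(1/\delta)}\;\log\big(Q\ell/(\alpha\beta)\big)}{\epsilon_0\,\alpha^{\,2-1/(\ell+1)}}.$$
*Here $C_2$ is an absolute constant.*

**Proof.** We follow the reduction of Gupta et al. (2012). Let $\nu$ be the empirical distribution. Run an optimal generator at accuracy $\alpha/2$, defined arbitrarily on inconsistent histories, and put $T=T(\mathcal H,\alpha/2)$.

On a query $h$, use the sparse vector mechanism to compare $\nu(f)-\mu(f)$ with $3\alpha/4$ for $f=h$ and $f=1-h$. Upon an answer "above", pass that test to the generator and repeat the query. If both answers are "below", output $\mu(h)$. The data are accessed only through these comparisons, which gives privacy.

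There are at most $2Q+2T$ comparisons. By Theorem 2.1, the stated $N$ makes their error less than $\alpha/4$ with probability at least $1-\beta$. On this event every forwarded test is a legal rejection, so the cutoff $T$ is never reached, and every output has error at most $\alpha$. ∎

**Remark 4.2.** Private multiplicative weights (Hardt and Rothblum 2010) has the factor $\sqrt{\log|\mathcal X|}\,\alpha^{-2}$. The same reduction with (1) has $\sqrt\ell\,\alpha^{-2}$, up to logarithms. Corollary 4.2 lowers the exponent of $1/\alpha$ for every finite $\ell$.

### 4.3 Regret for convex aggregation

Let $\mathcal C\subseteq\{0,1\}^{\mathcal Z}$. In round $t$ a learner sees $z_t$, predicts $\hat y_t\in[0,1]$, and then sees $y_t\in[0,1]$.

**Corollary 4.3.** *If $\operatorname{Ldim}(\mathcal C)\le\ell$ and $n\ge\ell\ge1$, there is a deterministic learner such that, on every sequence,*
$$\sum_{t=1}^n(\hat y_t-y_t)^2-\inf_{g\in\operatorname{conv}\mathcal C}\sum_{t=1}^n(g(z_t)-y_t)^2\le990\,\ell\,(n/\ell)^{\ell/(2\ell+1)}.$$

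**Proof.** Apply Lemma 3.4 with $\mathcal X=\mathcal C$ and with the evaluation maps and their complements as tests. Clip all forecasts to $[0,1]$, which does not increase their loss. Define a finite prior $w$ by drawing $\mathcal E$ and then a uniform member of it.

The map $\hat y\mapsto e^{-(\hat y-y)^2/2}$ is concave on $[0,1]$. Hence the exponentially weighted average with rate $1/2$ has total loss at most
$$-2\ln\sum_\xi w(\xi)\,e^{-\operatorname{Loss}(\xi)/2}$$
(Cesa-Bianchi and Lugosi 2006, Section 3.3). By Jensen's inequality, this is at most $440\ell k+\mathbb E\min_{\xi\in\mathcal E}\operatorname{Loss}(\xi)$. So (9) bounds the regret by $440\ell k+110nk^{-1-1/\ell}$. Take $k=\lceil(n/\ell)^{\ell/(2\ell+1)}\rceil$. ∎

**Remark 4.3.** Sequential Rademacher complexity gives regret of order $\sqrt{\ell n}$ for this problem. Rakhlin and Sridharan (2014) showed that a sequential entropy exponent below two leads to faster rates. Lemma 3.4 supplies such an exponent for the convex hull of every Littlestone class, with no logarithm of the horizon.

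## 5 Conclusion

The worst-case number of rounds needed to fool a class of dual Littlestone dimension $\ell$ is $\Theta(\ell\epsilon^{-2\ell/(\ell+1)})$. This closes the gap in (1) in both parameters. One class of hyperplanes is extremal at all accuracies, and randomization saves at most a constant factor in the worst case.

Several questions remain. For $\ell\ge2$ our generator is defined by backward induction, and we do not know an efficient strategy with the same guarantee. The two bounds of Theorem 2.2 need not match for an individual class, so a sharp class-by-class characterization is still missing. We have not proved that the bounds in Corollaries 4.2 and 4.3 are optimal. Finally, our argument uses the linearity of $\mu\mapsto\mu(f)$, and so it does not cover the graph-based discriminators of Livni and Mansour (2019).
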